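# THE JUMPS OF THE DISTRIBUTION OF A U-STATISTIC OF ARBITRARY DEGREE

Claude

*Autonomous unpublished manuscript*

We describe the atoms of a nondegenerate U-statistic of any degree whose kernel is fixed and has moments of all orders. Up to probability $O(N^{-3/2+\varepsilon})$, every atom is an event on which a bounded number of sums of discrete random variables determine the statistic algebraically. In particular, all jumps of the distribution function are $O(N^{-3/2+\varepsilon})$ unless the first projection of the kernel is discrete. Up to probability $O(N^{-1+\varepsilon})$, every atom is empty or an atom of the Hájek projection. For an integer-valued kernel the largest jump is either of exact order $N^{-1/2}$ or $O(N^{-1+\varepsilon})$. The exponents $3/2$ and $1$ are best possible. No smoothness, eigenvalue or rank condition is imposed.

*Key words and phrases.* U-statistics, atoms, second order asymptotics, Littlewood–Offord problem.

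## 1. Introduction

Let $X_1,X_2,\dots$ be independent random elements of a measurable space $\mathcal X$, each with distribution $P_X$. By a *kernel* of degree $d$ we mean a measurable function $f:\mathcal X^d\to\mathbb R$ such that $f(X_1,\dots,X_d)$ has finite moments of all orders. Kernels that agree almost everywhere (a.e.) are identified, and a kernel of degree 0 is a constant. Put

$$U_N(f)=\sum f(X_{i_1},\dots,X_{i_d}),\tag{1.1}$$

where the sum runs over ordered $d$-tuples of distinct indices in $\{1,\dots,N\}$. We consider statistics

$$T_N=\sum_{d=0}^m U_N(h_d),\tag{1.2}$$

where $m\ge1$, $h_d$ is a symmetric kernel of degree $d$, and neither the $h_d$ nor $P_X$ depend on $N$. The lower terms are allowed so as to include von Mises statistics, Wilcoxon's signed rank statistic and polynomials in sample sums. Write $h=h_m$ and

$$\theta=Eh(X_1,\dots,X_m),\qquad g(x)=Eh(x,X_2,\dots,X_m)-\theta,\qquad G_N=\sum_{i=1}^Ng(X_i).\tag{1.3}$$

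The statistic is *nondegenerate* if

$$Eg^2(X_1)>0,\tag{1.4}$$

and it is then asymptotically normal [Hoeffding (1948)]. Our subject is the largest jump of its distribution function (d.f.),

$$J_N=\sup_xP(T_N=x).\tag{1.5}$$

No continuous function approximates this d.f. to within less than $J_N/2$, so $J_N$ limits the accuracy of every Edgeworth expansion.

Under (1.4) the Berry–Esseen bound gives $J_N=O(N^{-1/2})$ [van Zwet (1984)], and for a lattice sum this is the true order. Bickel, Götze and van Zwet (1986) observed that a lattice U-statistic of degree two typically has much smaller jumps, of order $N^{-3/2}$, and they named the square of a binomial count as a case where this fails. The remark explains why second order expansions can hold for two-valued kernels. It leaves open which statistics are typical and what the other exceptions are.

Partial answers follow from the expansions themselves. That of Bickel, Götze and van Zwet gives $J_N=o(N^{-1})$ in degree two, under Cramér's condition on $g(X_1)$ and an eigenvalue condition. For general symmetric statistics, Cramér's condition yields $O(N^{-1})$ [Bentkus, Götze and van Zwet (1997)]. It yields $O(N^{-1-\nu})$ with a small $\nu>0$ if the quadratic part is not reducible [Bloznelis and Götze (2022)]. Bentkus and Götze (1999) bound the concentration function in degree two under an eigenvalue condition; see also Schein (2026) for probabilities of small sets. The order $N^{-3/2}$ was reached by Kwan, Sah, Sauermann and Sawhney (2023) for a related quadratic statistic, the number of edges in a random induced subgraph of a Ramsey graph.

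For polynomials in $N$ independent signs, the corresponding question is the polynomial Littlewood–Offord problem. There the general bound is of order $N^{-1/2}$ [Grebennikov (2026)], and Costello (2013) conjectured that robustly irreducible polynomials do much better. Jin, Kwan, Sauermann and Wang (2025) proved the bound $N^{-1+\varepsilon}$ for robustly irreducible multilinear forms and for quadratics of large rank. They asked whether a linear factor is always responsible for larger atoms. Grebennikov and Kwan (2025) proved the same bound for robustly irreducible polynomials, of degree other than 3, in a bounded number of linear forms.

Here we locate the large jumps in every degree, with no assumption on smoothness or rank. Call a kernel of degree 1, or a vector of such kernels, *discrete* if its value at $X_1$ lies almost surely (a.s.) in a countable set. Write $a\odot b$ for the tensor product of two kernels, averaged over all permutations of the arguments.

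**THEOREM 1.1.** *For every $m$ and $\varepsilon>0$ there is an integer $k_0=k_0(m,\varepsilon)$ with the following property. Every statistic (1.2) can be written as*

$$T_N=p_0(N,S_N)+\sum_{j=1}^lp_j(N,S_N)R_{j,N}\quad\text{a.s.},\qquad S_N=\sum_{i=1}^N\xi(X_i),\tag{1.6}$$

*where $\xi$ is a discrete vector of $k$ centered kernels, $0\le k\le k_0$, the $p_j$ are polynomials of degree at most $m$, and the $R_{j,N}$ are of the form (1.2), in such a way that the sets*

$$Z_{N,x}=\{s\in\mathbb R^k:\ p_0(N,s)=x,\ p_1(N,s)=\dots=p_l(N,s)=0\}\tag{1.7}$$

*satisfy*

$$\sup_xP(T_N=x,\ S_N\notin Z_{N,x})=\begin{cases}O(N^{-3/2+\varepsilon})&\text{if (1.4) holds},\\ O(N^{-1+\varepsilon})&\text{in general.}\end{cases}\tag{1.8}$$

On $\{S_N\in Z_{N,x}\}$ we have $T_N=x$ whatever the values of the $R_{j,N}$. The theorem says that this is the only mechanism that produces large jumps. It can often be excluded by inspection.

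**COROLLARY 1.1.** *Suppose that (1.4) holds. Then $J_N=O(N^{-3/2+\varepsilon})$ unless*

$$h-\theta=\sum_{i=1}^{k_0(m,\varepsilon)}\xi_i\odot f_i\tag{1.9}$$

*for discrete centered kernels $\xi_i$ of degree 1 and kernels $f_i$ of degree $m-1$. In particular, if $g$ is not discrete, then $J_N=O(N^{-3/2+\varepsilon})$ for every $\varepsilon>0$.*

Let $h^\circ$ be the completely degenerate term of degree $m$ in Hoeffding's decomposition of $h$. For $m=2$, relation (1.9) is impossible if $h^\circ$ has more than $2k_0$ nonzero eigenvalues, even when $g$ is lattice. Without (1.4) we have a result of Costello's type.

**COROLLARY 1.2.** *Suppose that $h^\circ$ has no factorization $a\odot f$ in which $a$ has positive degree and is a linear combination of $\odot$-products of discrete kernels of degree 1. (The kernel $f$ may have degree 0.) Then $J_N=O(N^{-1+\varepsilon})$ for every $\varepsilon>0$.*

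For jumps larger than $N^{-1+\varepsilon}$ a single sum is responsible, and it is the Hájek projection.

**THEOREM 1.2.** *Suppose that (1.4) holds. For every $N$ and $x$ there is an event $E_{N,x}$, either empty or of the form $\{G_N=c\}$, such that $T_N=x$ a.s. on $E_{N,x}$ and, for every $\varepsilon>0$,*

$$\sup_x\,[P(T_N=x)-P(E_{N,x})]=O(N^{-1+\varepsilon}).\tag{1.10}$$

*Moreover, $J_N=O(N^{-1+\varepsilon})$ for every $\varepsilon>0$, unless $g$ is discrete and*

$$h-\theta=g\odot f\tag{1.11}$$

*for a kernel $f$ of degree $m-1$.*

**COROLLARY 1.3.** *Suppose that (1.4) holds and that $h$ takes its values in a finitely generated additive group; for instance, $h$ is integer-valued or takes finitely many values. Then there is a set $\mathcal N$ of sample sizes such that $J_N$ is of exact order $N^{-1/2}$ on $\mathcal N$, while off $\mathcal N$ we have $J_N=O(N^{-1+\varepsilon})$ for every $\varepsilon>0$. One can take $\mathcal N$ empty unless $g(X_1)$ is lattice.*

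These results concern atoms only and do not by themselves yield Edgeworth expansions. The constants depend on the kernels and on $P_X$, so the Littlewood–Offord conjectures, which concern arbitrary arrays of coefficients, are not settled here. Between $N^{-3/2}$ and $N^{-1}$, Theorem 1.1 reduces the size of the jumps to a finite-dimensional problem which we do not solve in general.

In Section 2 we write $T_N$ as a polynomial in U-statistics that satisfy a higher-degree form of the eigenvalue condition. The procedure follows Schmidt (1985) and Green and Tao (2009); a Gaussian analogue is in Kane (2017). In Section 3 we bound the characteristic function (c.f.) of the nonlinear statistics in this representation, on any semialgebraic event determined by the linear ones. This uses the symmetrization method of Götze (1979) and Bickel, Götze and van Zwet (1986). Theorem 1.1 is proved in Section 4, and Theorem 1.2 in Section 5, where Roth's theorem enters. Section 6 shows that the exponents are sharp, describes the exceptional kernels of degree two, and deduces Thue's theorem from Theorem 1.2. Two lemmas that do not involve U-statistics are proved in the Appendix.

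Throughout, $C$ denotes a constant that may change from line to line and never depends on $N$ or $x$. An event is *negligible* if its probability is $O(N^{-b})$ for every $b$.

## 2. Regular systems of kernels

A kernel is *canonical* if its integral over any one argument vanishes. For a kernel $f$ of degree $d$, Hoeffding's decomposition gives

$$U_N(f)=\sum_{j=0}^dc_j(N)\,U_N(f^{(j)}),\tag{2.1}$$

where $f^{(j)}$ is symmetric and canonical of degree $j$ and $c_j$ is a polynomial of degree $d-j$. If $a$ and $b$ have degrees adding up to $d$, then

$$U_N(a)U_N(b)=U_N(a\odot b)+\sum_{j<d}U_N(w_j).\tag{2.2}$$

Here $w_j$ collects the terms with exactly $j$ distinct indices, and it is a kernel by Hölder's inequality. Both identities hold for all $N\ge0$. We also use the standard bound

$$E|U_N(f)|^p\le C(p,d)\,N^{pd/2}E|f(X_1,\dots,X_d)|^p,\qquad p\ge2,\tag{2.3}$$

for canonical $f$. It follows by iterating the martingale inequality of Dharmadhikari, Fabian and Jogdeo (1968), and it holds equally when the $d$ arguments come from independent samples.

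Let $f$ be a kernel of degree $d\ge 1$, not necessarily symmetric. For permutations $\pi=(\pi_2,\dots,\pi_d)$ of $\{1,\dots,n\}$, define a function of $nd$ variables by

$$f_\pi=\prod_{i=1}^nf(x_{1,i},x_{2,\pi_2(i)},\dots,x_{d,\pi_d(i)}).\tag{2.4}$$

We call $f$ *$n$-regular* if these $(n!)^{d-1}$ functions are linearly independent. For $d=1$ this means that $f\ne0$. For a symmetric kernel of degree 2 it means that there are at least $n$ nonzero eigenvalues. The same definition applies to real or complex arrays.

An $n$-regular kernel is $(n-1)$-regular, because a linear relation can be multiplied by $f(x_{1,n},\dots,x_{d,n})$. In a finite-dimensional space of kernels, $n$-regularity is an open condition, since it says that a Gram determinant is nonzero.

The first lemma is a measurable version of an argument of Bik, Draisma and Eggermont (2019).

**LEMMA 2.1.** *If a kernel $f$ of degree $d\ge2$ is not $n$-regular, then it is a sum of at most $(n!)^{d-1}$ products $a(x_I)b(x_{I^c})$, where $a$ and $b$ are kernels and $\emptyset\ne I\subsetneq\{1,\dots,d\}$.*

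PROOF. We may take $n$ minimal. If $n=1$ then $f=0$, so let $n\ge2$ and let $\sum c_\pi f_\pi=0$ a.e. be a nontrivial relation. After relabeling the variables, the identity permutations have a nonzero coefficient.

Put $x=(x_{1,n},\dots,x_{d,n})$ and let $y$ denote the other variables. The terms in which every $\pi_j$ fixes $n$ add up to $f(x)w(y)$. Since $f$ is $(n-1)$-regular, $w\ne0$ on a set of positive measure. In every other term, the coordinates of $x$ are spread over at least two factors.

By Fubini's theorem we can fix $y$ so that $w(y)\ne0$, the relation holds for almost all $x$, and all sections of $f$ that occur have moments of all orders. Dividing by $w(y)$ gives the result. $\square$

A *system* consists of vectors $\mathbf f_1,\dots,\mathbf f_m$, where $\mathbf f_d$ has $r_d\ge0$ components that are symmetric canonical kernels of degree $d$. Its *size* is $r=\sum r_d$. We write $V_d=U_N(\mathbf f_d)\in\mathbb R^{r_d}$ and $V=(V_1,\dots,V_m)$. The system is *$n$-regular* if $\sigma\cdot\mathbf f_d$ is $n$-regular for every $d$ and every real vector $\sigma\ne0$.

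Give the variable $N$ weight 1 and the coordinates of $v_d\in\mathbb R^{r_d}$ weight $d$. The system *represents* $T_N$ if

$$T_N=Q(N,V_1,\dots,V_m)\quad\text{a.s. for all }N\ge0,\tag{2.5}$$

with a polynomial $Q$ of weight at most $m$.

**LEMMA 2.2.** *For every positive integer function $n(\cdot)$ there is an $r_0$, depending only on $m$ and $n(\cdot)$, such that every statistic (1.2) is represented by an $n(r)$-regular system of some size $r\le r_0$.*

PROOF. By (2.1), $T_N$ is represented by a system of size at most $m^2$. Suppose that a representing system of size $r$ is not $n(r)$-regular. After an invertible linear transformation of some $\mathbf f_d$, one of its components $f$ is not $n(r)$-regular.

If $d=1$, then $f=0$ and we delete it. If $d\ge2$, then Lemma 2.1, (2.2) and (2.1) express $U_N(f)$ as a polynomial of weight at most $d$ in $N$ and in statistics with symmetric canonical kernels of degree less than $d$. The number of these kernels is bounded in terms of $m$ and $n(r)$. We replace $f$ by them.

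Each step lowers $(r_m,\dots,r_1)$ lexicographically, so the process stops. Each such vector has only finitely many possible successors. By König's lemma only finitely many vectors can be reached, whatever $T_N$ is. $\square$

Let $Q_m$ be the part of $Q$ of weight exactly $m$. The symmetric kernels in (1.2) are determined by $T_0,\dots,T_m$, so (2.2) and (2.5) imply

$$h=Q_m(\mathbf 1,\mathbf f_1,\dots,\mathbf f_m).\tag{2.6}$$

Here products are $\odot$-products and $\mathbf 1$ is the constant kernel of degree 1. Let $\ell$ be the linear form such that $N^{m-1}\ell(v_1)$ is the part of $Q_m$ of degree $m-1$ in $N$. Since the $\mathbf f_d$ are canonical, integration of (2.6) gives

$$\theta=Q_m(1,0,\dots,0),\qquad \ell(\mathbf f_1)=mg,\qquad h^\circ=Q_m(0,\mathbf f_1,\dots,\mathbf f_m).\tag{2.7}$$

The next lemma permits induction on the degree.

**LEMMA 2.3.** *Given $d\ge2$, $L$ and $n$, there is an $n'$ with the following property. If $f$ is an $n'$-regular kernel of degree $d$, there are bounded functions $\varphi_1,\dots,\varphi_L$ such that every nontrivial real linear combination of the kernels*

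$$f_l=\int f(x,\cdot)\varphi_l(x)\,dP_X(x),\qquad l=1,\dots,L,\tag{2.8}$$

*is $n$-regular.*

PROOF. Consider complex arrays $A$ with $d$ indices, of format $L\times Ln\times\dots\times Ln$. Let $A_1,\dots,A_L$ be the slices obtained by fixing the first index. Call $A$ *bad* if $\sum\sigma_lA_l$ fails to be $n$-regular for some complex $\sigma\ne0$. This failure is the vanishing of minors that are homogeneous in $\sigma$. By elimination theory, the bad arrays form an algebraic set.

Not every array is bad. Split $\{1,\dots,Ln\}$ into $L$ blocks of length $n$. Let $A_l$ equal 1 at $(i,\dots,i)$ for $i$ in block $l$, and 0 elsewhere. Every nontrivial combination of the $A_l$ contains a nonzero multiple of the unit diagonal array of side $n$. That array is $n$-regular, because for each $\pi$ one can choose the arguments so that the product (2.4) equals 1 and all the other products vanish.

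Hence a nonzero real polynomial $\Phi$ vanishes on all real bad arrays. Badness is preserved if the entries with a given value of one index are multiplied by a nonzero constant. We may therefore take $\Phi$ homogeneous under each such multiplication. Let $n'$ be its degree.

For a $d$-linear form $\Lambda$ and vectors $\varphi_{j,i}$, let $A(\Lambda,\varphi)$ be the array with entries $\Lambda(\varphi_{1,i_1},\dots,\varphi_{d,i_d})$. Then $\Phi(A(\Lambda,\varphi))$ is homogeneous in each $\varphi_{j,i}$, and for each $j$ the degrees add up to $n'$. Its complete polarization therefore has the form $\sum c_\pi\Lambda_\pi$, with $\Lambda_\pi$ defined as in (2.4) with $n'$ factors. The $c_\pi$ do not depend on $\Lambda$, and they are not all zero because $\Phi\ne0$.

Now let $\Lambda$ be integration of $f$ against products of bounded functions. If $\Phi(A(\Lambda,\varphi))$ vanished for all $\varphi$, we would have $\sum c_\pi f_\pi=0$ a.e., contrary to assumption. So some $A(\Lambda,\varphi)$ is not bad. Take $\varphi_l=\varphi_{1,l}$. A linear relation among the products (2.4) for $\sum\sigma_lf_l$ would integrate to the same relation for $\sum\sigma_lA_l$, and the lemma follows. $\square$

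## 3. The c.f. of a regular system

Let $X^0_{j,i},X^1_{j,i}$ be independent copies of $X_1$. For a kernel $f$ of degree $d$, define

$$W_M(f)=\sum_{i_1,\dots,i_d=1}^M\ \sum_{\omega\in\{0,1\}^d}(-1)^{\omega_1+\dots+\omega_d}f(X^{\omega_1}_{1,i_1},\dots,X^{\omega_d}_{d,i_d}),\qquad\beta_M(f)=Ee^{iW_M(f)}.$$

Integrating out the variables in the first position gives

$$\beta_M(\tau f)=E\Big|\int e^{i\tau Y}dP_X\Big|^{2M},\qquad Y(x)=W_M(f(x,\cdot)),\tag{3.1}$$

where $Y=f$ if $d=1$. The same formula holds for every position and for unequal sample sizes. Thus $\beta_M$ is nonnegative and nonincreasing in $M$.

**LEMMA 3.1.** *Given $d\ge1$ and $\eta,b>0$, there is an $n$ with the following property. If $\mathcal K$ is a compact set of $n$-regular canonical kernels of degree $d$ in a finite-dimensional space, then $\beta_M(\tau f)=O(M^{-b})$, uniformly for $f\in\mathcal K$ and $M^{-d/2+\eta}\le\tau\le M^{-\eta}$.*

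PROOF. We may assume that $\eta\le1/8$. Write $\|\cdot\|_p$ for the norm of $L^p(P_X)$. If $\int Y\,dP_X=0$, the inequality $\cos u\le1-u^2/2+u^4/24$ yields

$$\Big|\int e^{i\tau Y}dP_X\Big|^2\le1-\tau^2\|Y\|_2^2+\tau^4\|Y\|_4^4.\tag{3.2}$$

For $d=1$ this gives $\beta_M(\tau f)\le\exp(-M^{2\eta}/C)$ for large $M$. We proceed by induction and let $d\ge2$.

The integer part $M'$ of $\tau^{-1/(d/2-\eta)}$ satisfies $M^{2\eta/d}-1\le M'\le M$. By monotonicity we may replace $M$ by $M'$, provided that we replace $b$ by $bd/(2\eta)$. So assume that $\tau$ is of exact order $M^{-d/2+\eta}$.

Choose $L\ge4b/\eta$. Apply Lemma 2.3 with the regularity that the induction hypothesis requires for $d-1$, $\eta/4$ and $b$; this determines $n$. By openness and the compactness of the unit sphere, the functions $\varphi_l$ chosen for one $f\in\mathcal K$ also serve on a compact neighborhood of $f$. After covering $\mathcal K$ by finitely many such neighborhoods, we may assume that one choice serves throughout. The induction hypothesis then applies to the compact set $\{\sum\sigma_lf_l: f\in\mathcal K,\ |\sigma|=1\}$.

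Let $Y$ be as in (3.1), and note that $\int Y\,dP_X=0$ a.s. Put $\rho=M^{(d-1)/2-\eta/2}$. If $\|Y\|_2\le\rho$, then $|W_M(f_l)|=|\int Y\varphi_l\,dP_X|\le C\rho$ for all $l$. Esseen's concentration inequality in $\mathbb R^L$ therefore gives

$$P(\|Y\|_2\le\rho)\le C\rho^L\int_{|\sigma|\le1/\rho}\beta_M\Big(\sum\sigma_lf_l\Big)d\sigma.\tag{3.3}$$

The region $|\sigma|\le M^{-(d-1)/2+\eta/4}$ contributes $O(M^{-L\eta/4})$. Since $1/\rho\le M^{-\eta/4}$, the induction hypothesis covers the rest. Hence (3.3) is $O(M^{-b})$.

By (2.3), $E\|Y\|_4^p=O(M^{p(d-1)/2})$ for every $p\ge4$. Thus, outside an event of probability $O(M^{-b})$, we have $\|Y\|_2>\rho$ and $\|Y\|_4\le M^{(d-1)/2+\eta}$. Then

$$\tau^2\|Y\|_2^2\ge M^{-1+\eta}/C,\qquad\tau^4\|Y\|_4^4\le CM^{-2+8\eta}\le C/M,$$

and (3.1) and (3.2) complete the proof. $\square$

A subset of $\mathbb R^j$, $j\le e$, has *complexity* at most $e$ if it is a Boolean combination of at most $e$ sets $\{p>0\}$, with polynomials $p$ of degree at most $e$. We use two standard facts about such semialgebraic sets [van den Dries (1998)].

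First, a set defined from sets of bounded complexity by a fixed first order formula again has bounded complexity (the Tarski–Seidenberg theorem). Second, the translates of a set $A$ of complexity at most $e$ form a Vapnik–Chervonenkis class whose dimension is bounded in terms of $e$. By Dudley (1978), the second fact implies that there are $C$ and $\nu$, depending only on $e$, such that for every probability measure and every $\delta\in(0,1)$ the translates of $A$ contain a $\delta$-net in $L^1$ with at most $C\delta^{-\nu}$ elements.

**LEMMA 3.2.** *Given $m,e$ and $\eta,b>0$, there is an $n$ such that, for every $n$-regular system and $2\le d\le m$,*

$$E\,1_A(V_1)\exp\Big\{i\sum_{j=2}^d\tau_j\cdot V_j\Big\}=O(N^{-b}),\tag{3.4}$$

*uniformly over sets $A$ of complexity at most $e$, all $\tau_2,\dots,\tau_{d-1}$, and $N^{-d/2+\eta}\le|\tau_d|\le N^{-\eta}$.*

PROOF. Choose $d$ disjoint blocks of $M=\lfloor N/d\rfloor$ observations. Write $V_1=S'+S''$, where $S'$ is the sum over the first block. Take an $N^{-b}$-net $A-s_1,\dots,A-s_H$ with respect to the distribution of $S''$, where $H\le CN^{b\nu}$. Let $D_j$ be the set of $s$ for which $A-s_j$ is the first member of the net within distance $N^{-b}$ of $A-s$. By independence,

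$$E\Big|1_A(V_1)-\sum_{j=1}^H1_{D_j}(S')1_A(s_j+S'')\Big|\le N^{-b}.\tag{3.5}$$

Substitute one term of this sum for $1_A(V_1)$ in (3.4). The factor $1_{D_j}(S')$ does not depend on the second block, and $1_A(s_j+S'')$ does not depend on the first. Every summand of the exponent also misses a block, except for the summands of $\tau_d\cdot V_d$ with one index in each block. The integrand is therefore the exponential of these last summands times $d$ factors of modulus at most 1, of which the $l$th does not depend on block $l$.

Condition on the observations outside the blocks and apply the Cauchy–Schwarz inequality once for each block. This removes the $d$ factors and bounds the expectation by

$$\beta_M(d!\,\tau_d\cdot\mathbf f_d)^{1/2^d}.$$

Now use Lemma 3.1 with $\mathcal K=\{\sigma\cdot\mathbf f_d:|\sigma|=1\}$, with $\eta/2$ in place of $\eta$, and with $2^db(\nu+1)$ in place of $b$. Summing over the $H$ terms gives (3.4). $\square$

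## 4. Jumps larger than $N^{-3/2}$

For a polynomial $q(v_1,\dots,v_m)$, let $\|q\|(v_1)$ be the largest absolute value of a coefficient of $q(v_1,\cdot)$, regarded as a polynomial in $v_2,\dots,v_m$. The next lemma needs no lower bound on this quantity. That is what allows us to treat values of $V_1$ arbitrarily close to its zero set.

**LEMMA 4.1.** *Given $m,r,e$ and $\eta\in(0,1/4]$, there are $n$ and $D$ such that, for every $n$-regular system of size $r$,*

$$P\big(V_1\in A,\ |q(V)|<N^{-D}\|q\|(V_1)\big)\le CN^{-1+2\eta}P(V_1\in A)+CN^{-2},\tag{4.1}$$

*uniformly over sets $A$ of complexity at most $e$ and polynomials $q$ of degree at most $m$.*

PROOF. We prove this for polynomials in $v_1,\dots,v_d$ by induction on $d$, and we may assume that $N$ is large. For $d=1$ the event is empty with $D=0$. Let $d\ge2$ and $r_d\ge1$, and let $D'$ be the exponent for $d-1$. Write $v'=(v_2,\dots,v_{d-1})$ and

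$$q=\sum_\alpha q_\alpha(v_1,v')v_d^\alpha,\qquad\mu(v_1,v')=\max_\alpha|q_\alpha(v_1,v')|,\qquad D=D'+m^2r+1.$$

Since $\|q\|=\max_\alpha\|q_\alpha\|$, the induction hypothesis for the $q_\alpha$ handles the part of the event on which $\mu(V_1,V')<N^{-D'}\|q\|(V_1)$. The part on which $|V|>N^m$ is negligible by (2.3). Let $\mathcal E$ be what remains.

Put $\rho=N^{-D-m^2}$, $\delta=4N^{D'-D}$ and

$$\Gamma(v_1,y')=\{v_d:\ |v_d|\le N^m,\ |q(v_1,y',v_d)|<\delta\mu(v_1,y')\}.$$

Let $\Omega$ be the set of $(v_1,y',y)$ such that $v_1\in A$, $|y'|\le2N^m$, and $y$ is within distance $N^\eta$ of $\Gamma(v_1,y')$. On $\mathcal E$, moving $V'$ by at most $\rho$ changes $q$ and $\mu$ by at most $N^{-D}\|q\|(V_1)$. Hence, on $\mathcal E$,

$$(V_1,y',y)\in\Omega\quad\text{whenever }|y'-V'|\le\rho\text{ and }|y-V_d|\le N^\eta.\tag{4.2}$$

We first show that $\Omega$ is thin in the variable $y$. If $\Gamma$ is nonempty, it is the part of a ball on which $|\bar q|<\delta$, where $\bar q$ is a nonconstant polynomial of degree at most $m$ whose largest coefficient has modulus 1. The Remez inequality [Brudnyi and Ganzburg (1973)] bounds the relative volume of such a set by $C\delta^{1/m}$. By the choice of $D$, the volume of $\Gamma$ is at most 1.

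The boundary of $\Gamma$ lies in the union of a sphere and the sets $\{\bar q=\pm\delta\}$. Within a cube of side $R\ge a$ in $\mathbb R^j$, the $a$-neighborhood of the zero set of a nonzero polynomial of bounded degree has volume at most $CaR^{j-1}$ [Wongkew (1993)]. Take $R=N^{d/2-\eta}$. It follows that every $y$-section of $\Omega$ occupies a fraction at most $CN^\eta/R$ of every cube of side $R$.

For a function $\chi$ on $\mathbb R^j$, write $\chi_a(y)=a^{-j}\chi(y/a)$. Fix a Schwartz function $\chi$ on $\mathbb R^{r_d}$ whose Fourier transform equals 1 on the unit ball. Summing over cubes gives

$$\sup_z\int1_\Omega(v_1,y',y)\,|\chi_R(y-z)|\,dy\le CN^{-1+2\eta}1_A(v_1).\tag{4.3}$$

In each dimension, let $K$ be a Schwartz probability density that is positive on the closed unit ball and whose Fourier transform is supported in that ball. By (4.2),

$$P(\mathcal E)\le C\iint E\big[1_\Omega(V_1,y',y)K_\rho(y'-V')K_{N^\eta}(y-V_d)\big]dy'dy.\tag{4.4}$$

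If there are no variables $v'$, the factor $K_\rho$ and the integral over $y'$ are omitted.

Replace $K_{N^\eta}$ in (4.4) by $K_{N^\eta}*\chi_R$. The Fourier transform of the difference is bounded and supported in $R^{-1}\le|\tau_d|\le N^{-\eta}$. For fixed $(y',y)$, the $v_1$-section of $\Omega$ has complexity bounded in terms of $m,r,e$. By Fourier inversion and Lemma 3.2, the expectation in (4.4) changes by $O(\rho^{-r}N^{-b})$, where $b$ is at our disposal.

The range of integration has volume $O(N^{mr})$. A choice of $b$, and hence of $n$, depending only on $m,r,e,\eta$ therefore makes the total change $O(N^{-2})$. After the replacement, (4.3) bounds the integral by $CN^{-1+2\eta}P(V_1\in A)$. $\square$

PROOF OF THEOREM 1.1. Assume that $\varepsilon\le1$ and put $\eta=\varepsilon/4$. Let $n(r)$ be given by Lemma 4.1 with $e=r+2$, and take the system provided by Lemma 2.2. Its size is at most $k_0(m,\varepsilon):=r_0$.

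Let $q=Q(N,\cdot)-x$ and $Z'=\{v_1:\|q\|(v_1)=0\}$. If $T_N=x$ and $V_1\notin Z'$, then $0=|q(V)|<N^{-D}\|q\|(V_1)$. Hence

$$P(T_N=x,\ V_1\in A\setminus Z')\le CN^{-1+2\eta}P(V_1\in A)+CN^{-2}.\tag{4.5}$$

Taking $A=\mathbb R^{r_1}$ shows that $P(T_N=x,\ V_1\notin Z')=O(N^{-1+\varepsilon})$.

Suppose now that (1.4) holds. Outside a negligible event, $|V_d|\le N^{d/2+\eta/m}$ for all $d$. A monomial of $Q$ whose $v$-factors have total weight $w$ is then $O(N^{m-w/2+\eta})$. By (2.7),

$$T_N=Q(N,0)+mN^{m-1}G_N+O(N^{m-1+\eta}).$$

Thus $T_N=x$ confines $\ell(V_1)=mG_N$ to a nonrandom interval of length $O(N^\eta)$. Let $A$ be the corresponding slab. The Berry–Esseen theorem gives $P(V_1\in A)=O(N^{-1/2+\eta})$. By (4.5), $P(T_N=x,\ V_1\notin Z')=O(N^{-3/2+\varepsilon})$.

It remains to discard the nondiscrete part of $V_1$. Let $\mathcal L$ be the subspace given by Lemma A.1 for the vectors $\mathbf f_1(X_i)$. After a linear change of coordinates, $\mathcal L$ is the set on which the first $k$ coordinates vanish. Let $\xi$ consist of the first $k$ components of $\mathbf f_1$; it is discrete.

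Write $Q=Q(N,s,z)$, where $s\in\mathbb R^k$ corresponds to $S_N$ and $z$ comprises all other coordinates of $v$. Expanding $Q$ in monomials in $z$ gives (1.6), with

$$Z_{N,x}=\{s:\ Q(N,s,\cdot)\equiv x\}.\tag{4.6}$$

If $V_1\in Z'$ but $S_N\notin Z_{N,x}$, then some coefficient of $q(v_1,\cdot)$ vanishes at $v_1=V_1$ but not identically on $V_1+\mathcal L$. By Lemma A.1 this event is negligible, uniformly in $x$. $\square$

We keep this notation. Let $u^{-1}\circ z$ be obtained from $z$ by dividing each coordinate of weight $d$ by $u^d$, and define

$$F(u,t,z)=u^m\big[Q(u^{-1},u^{-1}t,u^{-1}\circ z)-Q(u^{-1},0,0)\big].\tag{4.7}$$

This is a polynomial, and $F(0,t,z)=Q_m(1,t,z)-\theta$. Moreover,

$$s\in Z_{N,x}\iff F(1/N,s/N,\cdot)\equiv y,\qquad y=N^{-m}\big(x-Q(N,0,0)\big).\tag{4.8}$$

PROOF OF COROLLARY 1.1. The event $|S_N|>N^{2/3}$ is negligible. If, for all large $N$, no $Z_{N,x}$ meets the ball of radius $N^{2/3}$, then the bound follows from (1.8). Otherwise we pass to the limit in (4.8) along a subsequence and obtain

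$$F(0,0,\cdot)\equiv0.\tag{4.9}$$

Every monomial of $Q_m-\theta N^m$ then contains a coordinate of $s$, and (2.6) gives (1.9). Finally, (1.9) implies that $mg=\sum\xi_iEf_i$, which is discrete. $\square$

## 5. Jumps larger than $N^{-1}$

The components of $\xi$ are centered and linearly independent, so $\xi(X_1)$ has affinely independent atoms $a_0,\dots,a_k$. Choose coordinates in which $a_j-a_0$ is the $j$th unit vector $e_j$.

The distribution of $\xi(X_1)$ is a mixture of the uniform distributions on the pairs $\{a_0,a_j\}$, with positive weights, and a remainder. Condition on the component from which each observation is drawn and on the values drawn from the remainder. Then $S_N$ is a constant plus a vector of independent symmetric binomial variables. Outside a negligible event, each of these has at least $N/C$ trials. Hence, for every Borel set $A$,

$$P(S_N\in A)\le CN^{-k/2}\sup_a\#\big(A\cap(a+\mathbb Z^k)\big)+O(N^{-2}).\tag{5.1}$$

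We call the points of a translate $a+\mathbb Z^k$ *lattice points*. All counts below are uniform in $a$.

Fix $\eta\in(0,1/6)$ and put $B=N^{1/2+\eta}$. The event $|S_N|>B$ is negligible. A set of bounded complexity and dimension at most $j$ contains $O(B^j)$ lattice points with $|s|\le B$, as one sees by slicing along the coordinates. By (5.1), any set containing

$$O(B^{k-2}N^{2\eta})\tag{5.2}$$

such points has probability $O(N^{-1+k\eta})$.

PROOF OF COROLLARY 1.2. The hypothesis implies that $h^\circ\ne0$. By (2.7), for fixed $N$ the part of $Q(N,s,z)-x$ of highest weight is then $Q_m(0,s,z)$.

Suppose that $p_0-x,p_1,\dots,p_l$ had a common nonconstant factor as polynomials in $s$. Its highest homogeneous part would divide $Q_m(0,s,z)$, and (2.7) would give a forbidden factorization of $h^\circ$. So $Z_{N,x}$ is empty or has dimension at most $k-2$. Now apply (1.8) and (5.2) with $\eta$ small. $\square$

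PROOF OF THEOREM 1.2. Let $E_{N,x}$ be a most probable event among those of the form $\{G_N=c\}$ on which $T_N=x$ a.s. If none has positive probability, let it be empty.

Take any representing system that is regular enough for the proof of Theorem 1.1 with $\varepsilon=1/2$. We must estimate the probability that $S_N$ lies in $Z^*=Z_{N,x}\cap\{|s|\le B\}$. If $Z^*$ is empty for all large $N$ and all $x$, then $J_N=O(N^{-1})$ and we are done. Otherwise (4.9) holds. Then $\ell$ depends on $s$ alone, $k\ge1$, and $g=\ell(\xi)/m$ is discrete.

Number the coordinates so that $\partial\ell/\partial s_k\ne0$, and write $t=(t',t_k)$. The $t$-gradient of $F(u,t,0)$ at the origin is $\ell$. By the implicit function theorem there are $\rho_0,\rho_1>0$ such that, for complex $|u|,|y|,|t'|<\rho_0$, the equation $F(u,t,0)=y$ has exactly one solution

$$t_k=\phi(u,y,t')\tag{5.3}$$

with $|t_k|<\rho_1$. The function $\phi$ is holomorphic, has a semialgebraic graph, and is real for real arguments. If $Z^*$ is nonempty, then $y=O(B/N)$ in (4.8), and $Z^*$ lies on the graph $s_k=N\phi(1/N,y,s'/N)$. We consider only such pairs $(N,x)$, with $N$ large.

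*Curved graphs.* Suppose that $\phi(1/N,y,\cdot)$ is not affine. Then for some direction $e$ of the form $e_i$ or $e_i+e_j$, the derivative $\partial_e^2\phi$ does not vanish identically. Its real zero set has bounded complexity and dimension at most $k-2$, so it accounts for $O(B^{k-2})$ lattice points.

The remaining points $s'$ lie on $O(B^{k-2})$ lines of direction $e$, on each of which $\phi$ is not affine. In the variable $s'/N$, divide the relevant part of each line into $O(N^{2\eta})$ intervals of length $N^{-1/2-\eta}$. By Lemma A.2, each interval carries a bounded number of lattice points of the graph. Thus (5.2) holds for $Z^*$.

*The slope of flat graphs.* Let $\Sigma$ be the set of complex $(u,y)$ for which $\phi(u,y,\cdot)$ is affine. It is the common zero set of the Taylor coefficients in $t'$ of order at least two, so it is an analytic set.

For $(u,y)\in\Sigma$, the polynomial $F(u,\cdot,0)$ equals $y$ on an entire complex hyperplane. Two such hyperplanes with the same $u$ and different $y$ are disjoint, and hence parallel. Therefore, on $\Sigma$, the slope $\alpha=\nabla_{t'}\phi(u,y,0)$ depends on $u$ only.

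We may assume that flat graphs occur for infinitely many $N$. Then $\Sigma$ contains points with $u\ne0$ that tend to the origin. By Puiseux's theorem it contains a holomorphic curve $u=\lambda^p$, $y=y(\lambda)$, with $y(0)=0$. Along this curve the slope is holomorphic in $\lambda$, and it is unchanged when $\lambda$ is multiplied by a $p$th root of unity. It is therefore a holomorphic function $\alpha(u)$ near $u=0$, and it gives the slope at every point of $\Sigma$ with small $u$.

The function $\alpha$ is real for real $u$, because $\Sigma$ is invariant under conjugation. Its graph is semialgebraic by the Tarski–Seidenberg theorem, so each component satisfies a nontrivial real polynomial equation. The hyperplanes of slope $\alpha(0)$ are the level sets of $\ell$.

*Nonconstant slope.* Suppose that $\alpha_1$, say, is not constant. Then, for large $N$,

$$0<|\alpha_1(1/N)-\alpha_1(0)|\le C/N.\tag{5.4}$$

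We claim that for large $N$ the number $\alpha_1(1/N)$ is irrational or has denominator at least $N^{1/2-\eta}$. We may suppose that it is rational for infinitely many $N$.

A nonzero real polynomial vanishes at all the resulting rational points $(1/N,\alpha_1(1/N))$. By linear algebra, so does a nonzero polynomial $\Psi$ with rational coefficients. The identity theorem gives $\Psi(u,\alpha_1(u))\equiv0$. After dividing $\Psi$ by a power of $u$ and setting $u=0$, we see that $\alpha_1(0)$ is algebraic.

Roth's (1955) theorem states that, for a real algebraic number $\gamma$ and $\delta>0$, all fractions $a/b\ne\gamma$ with $b\ge1$ satisfy $|\gamma-a/b|\ge b^{-2-\delta}/C(\gamma,\delta)$. Together with (5.4), this proves the claim.

It follows that two lattice points of the hyperplane with the same $s_2,\dots,s_{k-1}$ differ by at least $N^{1/2-\eta}$ in $s_1$. So (5.2) holds again.

*Constant slope.* This case includes $k=1$. The hyperplane is now $\{\ell(s)=mc\}$ for some $c=O(B)$. If it is not contained in $Z_{N,x}$, then $Z^*$ has dimension at most $k-2$ and (5.2) holds. The only remaining possibility is

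$$\{s:\ell(s)=mc\}\subset Z_{N,x},\qquad c=O(B).\tag{5.5}$$

In that case $T_N=x$ a.s. on $\{G_N=c\}$, and this event contains $\{S_N\in Z^*\}$.

Combining the cases with (1.8), we have shown that

$$P(T_N=x)\le P(G_N=c)+O(N^{-1+k\eta}),\tag{5.6}$$

where the first term on the right is present only if (5.5) holds. Since $\eta$ is arbitrary, (1.10) follows.

If $J_N\ne O(N^{-1+\varepsilon})$ for some $\varepsilon>0$, then (5.5) occurs for infinitely many $N$. Passing to the limit in (4.8) shows that $F(0,t,z)=0$ whenever $\ell(t)=0$. Hence $\ell(s)$ divides $Q_m-\theta N^m$, and (2.6) gives (1.11). $\square$

PROOF OF COROLLARY 1.3. Theorem 1.2 and the Berry–Esseen theorem give $J_N=O(N^{-1/2})$. We may assume that $J_N\ne O(N^{-1+\varepsilon})$ for some $\varepsilon>0$, since otherwise $\mathcal N=\emptyset$ will do. Then (1.11) holds with a symmetric $f$, and integrating it shows that $Ef=m$.

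For $j=2,\dots,m$, apply to the $j$th argument of (1.11) the functional

$$\Lambda_j a=g(y_j')a(y_j)-g(y_j)a(y_j'),$$

which annihilates $g$. The right-hand side becomes $m^{-1}g(x_1)\Lambda_2\cdots\Lambda_mf$. The integral of $\Lambda_2\cdots\Lambda_mf$ against $\prod g(y_j')$ is $(Eg^2)^{m-1}Ef\ne0$. For suitable $y_j,y_j'$, we thus obtain $g$ as a finite linear combination of sections of $h-\theta$. Hence $g(X_1)$ lies a.s. in a finitely generated group.

If $g(X_1)$ were not lattice, it would have atoms $a_0,a_1,a_2$ with $a_1-a_0$ and $a_2-a_0$ rationally independent. The argument for (5.1) would give $\sup_cP(G_N=c)=O(N^{-1})$, which by (1.10) contradicts our assumption. So $g(X_1)$ is lattice.

Let $\mathcal C_N$ be the set of $c$ for which $Q(N,s,z)$ is constant on $\{\ell(s)=mc\}$. This is an algebraic condition on $(N,c)$. Hence either $\mathcal C_N=\mathbb R$ for all $N$, or for large $N$ the set $\mathcal C_N$ consists of the values of finitely many semialgebraic functions of $N$. In the first case, the local limit theorem for $G_N$ shows that $J_N$ is of exact order $N^{-1/2}$ for all $N$.

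In the second case, each of the functions is eventually zero or asymptotic to a multiple of a power of $N$. So there are $K,\delta>0$ such that, for large $N$, every $c\in\mathcal C_N$ satisfies $|c|\le KN^{1/2}$ or $|c|\ge N^{1/2+\delta}$. Let $\mathcal N$ be the set of $N$ for which some $c\in\mathcal C_N$ has $|c|\le KN^{1/2}$ and $P(G_N=c)>0$. On $\mathcal N$, the local limit theorem gives $J_N\ge N^{-1/2}/C$. Off $\mathcal N$, the first term on the right of (5.6) vanishes for $\eta<\delta$ and large $N$. $\square$

## 6. Examples

*The exponent $3/2$.* Let $X_1$ be uniform on $[-1,1]$ and let $h(x,y)=1_{\{x+y>0\}}$, the kernel of Wilcoxon's statistic. Then $g(x)=x/2$. The statistic $U_N(h)$ is integer-valued with variance $O(N^3)$, so Chebyshev's inequality gives $J_N\ge N^{-3/2}/C$. Multiplying it by $N^{m-2}$ gives a statistic (1.2) of degree $m$ with the same jumps. The exponent in Corollary 1.1, and hence the exponent $3/2$ in Theorem 1.1, is therefore sharp for every $m\ge2$.

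*The exponent 1.* Let $T_N$ be the product of two of the three cell counts of a trinomial sample with positive cell probabilities. This is a nondegenerate U-statistic of degree two with a two-valued kernel, and $J_N\ge1/(CN)$. The $3\times3$ matrix $h-\theta$ has rank 3, so (1.11) fails. Thus $J_N=N^{-1+o(1)}$.

*Dependence on the sample size.* Multiply the statistic of the first example by a sum of $N$ random signs independent of it. Then $G_N$ is proportional to this sum. The largest jump is of order $N^{-1/2}$ for even $N$, and by Theorem 1.2 it is $O(N^{-1+\varepsilon})$ for odd $N$. So both $\mathcal N$ and its complement can be infinite.

*The exceptional kernels of degree two.* Let $T_N=U_N(h)$ be nondegenerate of degree 2, and suppose that $J_N\ne O(N^{-1+\varepsilon})$ for some $\varepsilon>0$. By (1.11),

$$T_N=\theta N(N-1)+\sum_{i=1}^N\big(G_N-g(X_i)\big)f(X_i).\tag{6.1}$$

A basis of the span of $g$, $f-Ef$ and $gf-Egf$ is a representing system, and it is $n$-regular for every $n$. For this system, (5.5) says that the linear form corresponding to $(c-g)f$ is a multiple of $\ell$. Hence there are constants $a,b,c$ such that

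$$h=\theta+g\odot f,\qquad(c-g)f=a+bg\quad\text{a.e.}\tag{6.2}$$

Conversely, (6.1) and (6.2) make $T_N$ constant on $\{G_N=c\}$. A constant $f$ with a two-valued $g$ gives a quadratic function of a binomial count. A different solution is $h(x,y)=x/y+y/x$, where $X_1$ is bounded, centered, integer-valued and nonzero, and $EX_1^{-1}\ne0$.

*Degenerate statistics.* Let $A_N$ and $B_N$ be independent sums of $N$ variables uniform on $\{-1,0,1\}$. Counting lattice points on parabolas shows that $A_N^2-B_N$ has $J_N=N^{-3/4+o(1)}$; compare Grebennikov and Kwan (2025). Corollary 1.3 is therefore false without (1.4).

*Thue's theorem.* The use of Roth's theorem makes the constant in (1.10) ineffective. Some Diophantine input is unavoidable, because Theorem 1.2 implies Thue's theorem. To see this, let $\Psi$ be an irreducible integral binary form of degree $d\ge3$, and suppose that $\Psi(a,b)=c\ne0$ has infinitely many integer solutions. After changing signs and passing to a subsequence, we have $b\to\infty$ and $a/b=\gamma+O(b^{-d})$, where $\gamma$ is a real root of $\Psi(\cdot,1)$.

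Let $A_N$ and $B_N$ now be independent sums of $N$ bounded integer-valued variables of span 1, with means $\gamma$ and 1 respectively. Put

$$T_N=N\Psi(A_N,B_N)-cB_N^d.$$

Since $\gamma$ is a simple root, $T_N$ is nondegenerate and $G_N$ is proportional to $A_N-\gamma B_N$. Since $\gamma$ is irrational, the atoms of $G_N$ are $O(N^{-1})$.

For $N=b^d$, however, $T_N$ vanishes whenever $(A_N,B_N)$ is a multiple of $(a,b)$. The number of such multiples within distance $O(N^{1/2})$ of the mean is of order $N^{1/2}/b$. By the local limit theorem, $P(T_N=0)\ge N^{-1/2-1/d}/C$. This contradicts (1.10).

## APPENDIX

The first lemma below separates the discrete part of a random walk from the rest. A related splitting, proved differently, is used by Grebennikov and Kwan (2025). The second is a short-arc form of the determinant method of Bombieri and Pila (1989).

**LEMMA A.1.** *Let $\zeta_1,\zeta_2,\dots$ be independent and identically distributed in $\mathbb R^j$, and let $Y_N=\zeta_1+\dots+\zeta_N$. There is a linear subspace $\mathcal L$ such that $\zeta_1$ is discrete modulo $\mathcal L$ and, for every $m$, the probability*

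$$P\big(p(Y_N)=0,\ p\not\equiv0\text{ on }Y_N+\mathcal L\big)$$

*is exponentially small in $N$, uniformly over polynomials $p$ of degree at most $m$.*

PROOF. Real algebraic sets satisfy the descending chain condition. Every nonzero finite measure therefore admits a minimal algebraic set of positive mass. By exhaustion, $\zeta_1$ lies a.s. in a countable disjoint union of Borel sets $D_a$ of positive probability, with the following property: $D_a$ is contained in an algebraic set $H_a$, and given $\zeta_1\in D_a$, every proper algebraic subset of $H_a$ has probability zero.

Let $\mathcal L$ be the span of all the sets $H_a-H_a$. Then $\zeta_1$ is discrete modulo $\mathcal L$, and finitely many indices $a\le a_0$ suffice to span $\mathcal L$.

Condition on the indices $a(i)$ for which $\zeta_i\in D_{a(i)}$. A polynomial in $\zeta_1,\dots,\zeta_N$ that vanishes with positive conditional probability vanishes on $H_{a(1)}\times\dots\times H_{a(N)}$. For $N=1$ this is the defining property of $H_a$, and the general case follows by Fubini's theorem and induction. Thus, apart from a null event, $p(Y_N)=0$ implies that $p$ vanishes on $H_{a(1)}+\dots+H_{a(N)}$.

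Outside an event of exponentially small probability, every $a\le a_0$ occurs at least $m$ times. A polynomial of degree at most $m$ that vanishes on a translate of the $m$-fold sum $H+\dots+H$ vanishes on the affine hull of that translate. This is because the sums of $m$ vertices of a simplex form an interpolation set for degree $m$. Applying this to $H_1,\dots,H_{a_0}$ in turn shows that $p$ vanishes on $Y_N+\mathcal L$. $\square$

**LEMMA A.2.** *Let $\psi$ be holomorphic with $|\psi|\le K$ on the disc $|\sigma|<\rho$. Suppose that $\psi$ is not affine and that its graph satisfies a nontrivial polynomial equation of degree at most $m$. Let $I\subset[-\rho/2,\rho/2]$ be an interval of length $N^{-1/2-\eta}$, where $\eta>0$. Then the number of $\sigma\in I$ for which $(\sigma,\psi(\sigma))$ lies in a given translate of $N^{-1}\mathbb Z^2$ is bounded in terms of $m,\eta,\rho$ and $K$.*

PROOF. We may assume that $N$ is large. Translate one of the points to the origin. The graph lies on an irreducible curve $\Psi=0$ whose degree is between 2 and $m$. Choose $n$ with $\eta(2n+1)>1/2$, and fix a graded ordering of the monomials in two variables.

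For each $j=1,\dots,n$, select two monomials of degree $j$ that are not divisible by the leading monomial of $\Psi$. This is possible because $\deg\Psi\ge2$. Together with the constant 1, this gives $2n+1$ monomials, no nontrivial combination of which is divisible by $\Psi$.

Evaluate these monomials at any $2n+1$ of the points. The resulting determinant is an integer multiple of $N^{-n(n+1)}$. On the graph the monomials are bounded holomorphic functions of $\sigma$, so divided differences and Cauchy's estimates bound the determinant by

$$C|I|^{n(2n+1)}=o(N^{-n(n+1)}).$$

All these determinants therefore vanish. Hence all the points lie on one curve of degree at most $n$ that does not contain $\{\Psi=0\}$. By Bézout's theorem there are at most $mn$ of them. $\square$
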